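\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{A note on nonconvex curve search beyond the Kurdyka-{\L}ojasiewicz exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The abstract descent algorithms of the Kurdyka-{\L}ojasiewicz (KL) theory can converge like an arbitrarily small negative power of the iteration count, even with an exact line search along their steps. We replace the line by curves computed from values of the objective. For every such algorithm and every continuous semianalytic objective, a bounded sequence generated by the resulting scheme gets within $\varepsilon$ of its critical limit after $O(\log\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ function values, whatever the KL exponent. Neither smoothness, convexity nor isolation of the limit is assumed. For subanalytic objectives the cost is polylogarithmic. We also prove subpolynomial worst-case bounds over every definable Lipschitz family. As an application, we treat forward-backward splitting with $\ell_0$, rank or any other semialgebraic regularizer.
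\end{abstract}

\end{frontmatter}

\section{Introduction}
A line search is the usual way to get more out of a direction $d^k$ that was expensive to compute. It spends a few values of the objective on choosing the scalar in
\begin{equation}
x^{k+1}=x^k+\eta_kd^k .
\end{equation}
This note asks how much such extra values can do for the rate of convergence.

We work in the setting of Sun, Cheng and Jiang \cite{SCJ}. The problem is
\begin{equation}
\min_{x\in\R^N}\Phi(x),
\end{equation}
where $\Phi:\R^N\to\R$ is continuous, but possibly nonconvex and nonsmooth. Discontinuous objectives are treated in Section 4. A black box, called Algorithm B, maps each point $x$ to a point $y$ so that, for some fixed $\nu,\beta>0$,

\medskip
\textbf{A.1}\quad $\Phi(y)+\nu\|y-x\|^2\le\Phi(x)$;

\textbf{A.2}\quad $\dist(0,\partial\Phi(y))\le\beta\|y-x\|$.
\medskip

Proximal, splitting and block coordinate methods have these properties \cite{ABS,BST}. The $k$-th iteration of our scheme has two steps.

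\medskip
\textbf{Step 1}\quad Apply Algorithm B at $x^k$, call the result $y^k$, and put $d^k=y^k-x^k$.

\textbf{Step 2}\quad Search for a trial point $w$, using only values of $\Phi$. Put $x^{k+1}=w$ if
\begin{equation}\label{armijo}
\Phi(w)\le\Phi(y^k)-s\|w-y^k\|,
\end{equation}
and $x^{k+1}=y^k$ otherwise. The number $s>0$ may depend on $k$.
\medskip

The choice $w=y^k+\eta d^k$, $s=\alpha\|d^k\|$ is the Armijo search of \cite{SCJ}. That paper proves convergence for smooth KL functions and for $\ell_0$ regularized least squares, and observes a speed-up numerically.

Without Step 2, the rate is governed by the KL exponent $\theta$ of $\Phi$. For $\theta>1/2$ it is $O(k^{-(1-\theta)/(2\theta-1)})$ \cite{AB,FGP}. The rates proved for the boosted DC algorithm, which also searches along $d^k$, have the same form \cite{AFV}. Faster convergence is known under additional structure. For smooth functions, long gradient steps improve the exponent of the polynomial complexity \cite{HJ,LZZ}, and they give nearly linear convergence under fourth-order growth and further regularity or convexity \cite{DDJ,DD}. Taylor models of order $p$ decrease a sufficiently smooth function by a multiple of $\|\nabla\Phi\|^{(p+1)/p}$ \cite{BGMST}, which gives a linear rate once $p/(p+1)\ge\theta$; this argument does not apply at a kink. For nonsmooth functions, nearly linear convergence is known under quadratic growth and a smooth substructure \cite{DJ}. Some structure is necessary, since general smooth problems need polynomially many queries even in the plane \cite{HZ}; see also \cite{OPW}.

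We show that the structure from which the KL inequality is usually derived is already enough. A search along $d^k$ cannot exploit it (Proposition \ref{line}), but a search along curves can. For every Algorithm B we obtain the following.
\begin{itemize}
\item If $\Phi$ is semianalytic, a bounded sequence converges to a critical point, superlinearly in the number of iterations and linearly in the number of function values. If $\Phi$ is only subanalytic, accuracy $\varepsilon$ costs a power of $\log(1/\varepsilon)$ whose exponent depends only on $N$. A single scheme achieves both, and it needs no constant of the problem (Theorem \ref{main}).
\item Over any normalized Lipschitz family definable in an o-minimal structure, the worst-case cost of an $\varepsilon$-critical point is $O(\varepsilon^{-\gamma})$ for every $\gamma>0$. For semialgebraic functions of bounded degree, the number of calls to Algorithm B is bounded independently of $\varepsilon$ (Theorem \ref{uniform}).
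\end{itemize}
To our knowledge, no rate faster than polynomial was known in this generality. The dimension is fixed, function values are exact, and we count only calls to Algorithm B and values of $\Phi$. The auxiliary computations use real algebraic geometry, and we do not claim that they are practical for large $N$.

The idea is to regard each step of Algorithm B as a counterexample to the optimality of $x^k$, as in learning from queries \cite{Ang}. We enclose the observed part of the graph of $\Phi$ in a thin semialgebraic set, and cut this set into a few bands. A curve search either reaches the bottom of a band, to which Algorithm B cannot return, or finds a point of the graph that the set did not predict. Neither event can happen often.

Section 2 gathers the tools. Section 3 describes the search and proves the rates. Section 4 applies them to forward-backward splitting, and Section 5 concludes.

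\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\hat u=(u,\Phi(u))\in\R^{N+1}$. For $p\in\R^{N+1}$ we put $Q(p,\rho)=p+[-\rho,\rho]^{N+1}$.

\begin{definition}[subdifferential \cite{RW}]
Let $J:\R^N\to(-\infty,+\infty]$ be proper and lower semicontinuous, with $J(x)<\infty$. A vector $v$ is a Fr\'echet subgradient at $x$ if $J(u)\ge J(x)+\langle v,u-x\rangle+o(\|u-x\|)$. The set $\partial J(x)$ consists of all limits of Fr\'echet subgradients at points $u\to x$ with $J(u)\to J(x)$. The point $x$ is critical if $0\in\partial J(x)$.
\end{definition}
If $u^k\to x$, $J(u^k)\to J(x)$ and $\dist(0,\partial J(u^k))\to0$, then $x$ is critical.

\begin{definition}[\cite{BM}]
A set is semialgebraic if it is a finite Boolean combination of sets $\{g>0\}$ with $g$ polynomial. It is semianalytic if near each point of the ambient space it is such a combination with $g$ analytic. It is subanalytic if near each point it is the projection of a bounded semianalytic set. A function has one of these properties if its graph does.
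\end{definition}
Each class contains the previous one. Functions built from everywhere analytic functions by composition, $\max$ and $\min$ are semianalytic. So is the sum of an analytic and a semialgebraic function. \emph{Definable} means definable in an o-minimal expansion of the real field.

\begin{proposition}\label{facts}
The following facts are known.
\begin{enumerate}
\item[(a)] (KL inequality \cite{BDL,BDLS}.) Let $J$ be proper, lower semicontinuous and subanalytic, with $J(\bar x)<\infty$. There are $\theta\in(0,1)$ and $C$ such that $(J(x)-J(\bar x))^\theta\le C\dist(0,\partial J(x))$ whenever $(x,J(x))$ is near $(\bar x,J(\bar x))$ and $J(x)\ge J(\bar x)$.
\item[(b)] (\cite[Theorem 6.4]{BM}.) On each compact cube, a continuous subanalytic $\Phi$ satisfies
\begin{equation}\label{holder}
|\Phi(u)-\Phi(u')|\le H\|u-u'\|^\kappa\qquad\text{for some }H\ge1,\ \kappa\in(0,1].
\end{equation}
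\item[(c)] (Uniformization \cite[Theorem 0.1]{BM}.) A closed subanalytic set of dimension $N$ is the image of an $N$-dimensional real analytic manifold under a proper analytic map.
\item[(d)] (Parametrization \cite{PW}.) Consider a definable family of $N$-dimensional subsets of a fixed cube, and an integer $L$. Each member is covered by the images of boundedly many $C^L$ maps from $(0,1)^N$ into the cube, whose derivatives of order at most $L$ are bounded. Both bounds depend only on the family and on $L$.
\item[(e)] (Online set cover \cite{AAABN}.) Let $m_1\ge2$ subsets of a set with $m_2\ge2$ elements be given. Elements of their union arrive one at a time. There is a deterministic rule that covers each element on arrival and never discards a chosen subset. It chooses at most $O(\log m_1\log m_2)$ times the least number of subsets that cover the elements that have arrived.
\end{enumerate}
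\end{proposition}

Fix a center $c\in\R^N$ and a cube $X=c+[-r,r]^N$ with $0<r\le1$. The next statement is a form of cylindrical algebraic decomposition.

\begin{proposition}\label{cad}
There is $\chi=\chi(N)$ with the following property. Let $Z\subset X\times\R$ be a compact semialgebraic set described by at most $S\ge2$ polynomials of degree at most $S$. Then $X$ can be partitioned into cells $\sigma$ such that each $Z\cap(\sigma\times\R)$ is a finite disjoint union of \emph{bands}
\[
\{(u,z):u\in\sigma,\ \xi^-(u)\le z\le\xi(u)\},\qquad \xi^-\le\xi\ \text{continuous on }\sigma .
\]
There are at most $S^\chi$ bands in total, and any two points of a cell are joined inside it by a curve of length at most $S^\chi$.
\end{proposition}
\begin{proof}
Take a cylindrical decomposition adapted to $Z$ and $X\times\R$. For fixed $N$ it has $S^{O(1)}$ cells, each described by $S^{O(1)}$ polynomials of degree $S^{O(1)}$ \cite[Chapters 5 and 11]{BPR}. Since $Z$ is compact, merging the adjacent cells of $Z$ above $\sigma$ gives the bands.

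Recording the relative position of each coordinate between its lower and upper boundary maps $\sigma$ homeomorphically onto an open cube, or onto a point. Join two points of $\sigma$ by the preimage of a segment. This curve is defined by a formula with $O(N)$ variables and $S^{O(1)}$ polynomials of degree $S^{O(1)}$. By quantifier elimination \cite[Chapter 14]{BPR}, each of its coordinates has $S^{O(1)}$ intervals of monotonicity. On each interval the coordinate varies by at most $2$.
\end{proof}
We call $\xi$ the \emph{roof} of its band.

For an integer $D\ge1$, put
\[
M=\binom{D+N+1}{N+1},\qquad \phi(p)=\big((p-\hat c)^\alpha\big)_{|\alpha|\le D}\in\R^M .
\]
Then $D^{N+1}/(N+1)!\le M\le(N+2)^D$. A polynomial on $\R^{N+1}$ of degree at most $D$ has the form $P=\langle\mathbf a,\phi\rangle$, and we put $\|P\|=\|\mathbf a\|$.

\begin{proposition}\label{poly}
Let $P$ have degree at most $D$, let $p\in Q(\hat c,1)$, and let $0<\rho\le1$. Then, with $C_N$ depending only on $N$,
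\begin{equation}\label{growth}
\max_{Q(p,\rho)}|P|\ge3^{-(N+1)D}\rho^{|\alpha|}\frac{|\partial^\alpha P(p)|}{\alpha!}\quad\text{for all }\alpha,
\qquad
\max_{Q(p,\rho)}|P|\ge\Big(\frac{\rho}{C_N}\Big)^D\|P\| .
\end{equation}
If $\|P\|=1$, the set $\{|P|\le t\}\cap Q(\hat c,N)$ has volume at most $C(N,D)\,t^{1/D}$.
\end{proposition}
\begin{proof}
By Bernstein's inequality, a univariate polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $3^D$ on the complex unit disc. Applying this in each variable, followed by Cauchy's estimate, gives the first inequality. The second follows by re-expanding $P$ about $\hat c$, since each $(\cdot-p)^\alpha$ has norm at most $2^D$. The volume bound is the Remez inequality of \cite{BG}.
\end{proof}

\begin{definition}\label{rule}
A \emph{model} is a pair $Y\subset Z\subset X\times\R$ with $Z$ compact and semialgebraic. A point $u\in X$ is \emph{explained} if $\hat u\in Y$. An \emph{update rule} supplies an initial model, and replaces the current model whenever it receives $\hat u$ for an unexplained $u$. The following properties are required to hold whichever unexplained points the rule receives.
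\begin{enumerate}
\item The rule has \emph{size} $S\ge2$ if it makes fewer than $S$ updates, and each $Z$ is described by at most $S$ polynomials of degree at most $S$.
\item It has \emph{margin} $\lambda\in(0,1)$ if $\hat u'\in Z$ whenever $u$ is explained, $u'\in X$ and $\|u-u'\|\le\lambda$.
\item It is \emph{$\rho$-thin} if no $Z$ contains a cube $Q(p,\rho)$ with $p\in Q(\hat c,r)$.
\end{enumerate}
\end{definition}

\section{Convergence analysis}
We first show why Step 2 has to leave the line through $x^k$ and $y^k$.

\begin{proposition}\label{line}
Let $q\ge4$ be even and $\Phi(u,v)=u^q/q+2|v-u^2|$, whose only critical point is $0$. Let Algorithm B be the proximal step $y\in\arg\min\{\Phi+\frac12\|\cdot-x\|^2\}$, and let $x^0=(\frac12,\frac14)$. If $x^{k+1}\in y^k+\R d^k$ and $\Phi(x^{k+1})\le\Phi(y^k)$ for all $k$, then
\[
\|x^k\|\ge\big(2^{q-2}+(q-2)k\big)^{-1/(q-2)} .
\]
\end{proposition}
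\begin{proof}
Suppose that $x^k=(u,u^2)$ with $0<u\le\frac12$. Then $\|d^k\|^2\le2\Phi(x^k)<1$. If $y^k$ were off the parabola $v=u^2$, optimality in the second coordinate would give $\|d^k\|\ge2$. Hence $y^k=(\bar u,\bar u^2)$ with $|\bar u|\le u$. Put $\Delta=u-\bar u$. Optimality along the parabola reads $\bar u^{q-1}=\Delta\,(1+2\bar u(u+\bar u))$. It follows that $\bar u>0$ and $\frac12\bar u^{q-1}\le\Delta\le\bar u^{q-1}$. By the convexity of $u^q$,
\[
\Phi(y^k+td^k)-\Phi(y^k)\ge-t\Delta\bar u^{q-1}+2|t(1+t)|\Delta^2>0\qquad(t\ne0).
\]
Thus $x^{k+1}=y^k$. Finally $\bar u^{2-q}-u^{2-q}\le(q-2)\bar u^{1-q}\Delta\le q-2$, and induction gives the claim.
\end{proof}

Algorithm 1 describes a block of consecutive iterations, which we call a \emph{run}. For each model, one decomposition from Proposition \ref{cad} is fixed, and its bands are initially unmarked.

\begin{algorithm}[ht]
\caption{A run of Algorithm B with curve search}
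\textbf{Input:} the current iterate $c$; numbers $r\in(0,1]$ and $\varepsilon,s,\tau,\rho\in(0,1)$; an update rule on $X=c+[-r,r]^N$.

Repeat the following iteration. Its result is $x^{k+1}=y^k$, unless line 5 accepts $w$.
\begin{enumerate}
\item Compute $y^k$, $d^k$ and $\Phi(y^k)$. If $\|d^k\|\le\varepsilon$, end the run with \emph{success}.
\item Put $q^k=(y^k,\Phi(y^k)+2\tau)$. Choose $(v,z)\in Q(q^k,\rho)\setminus Z$ with $v\in X$. If there is none, end the run with \emph{failure}.
\item Evaluate $\Phi(v)$. If $v$ is unexplained, update the model with it and go to the next iteration. Otherwise $\hat v$ lies in a band $\mathcal B$, with cell $\sigma$ and roof $\xi$. If $\mathcal B$ is marked, end the run with \emph{failure}.
\item Choose $w\in\sigma$ that minimizes $\xi(w)+s\|w-y^k\|$ over $\sigma$ up to an error $\tau$. Evaluate $\Phi(w)$.
\item If $\hat w\in\mathcal B$, mark $\mathcal B$, and accept $x^{k+1}=w$ if \eqref{armijo} holds.
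\item If $\hat w\notin\mathcal B$, take the curve from $v$ to $w$ given by Proposition \ref{cad}. Evaluate $\Phi$ at its arc length midpoint $u$. If $u$ is unexplained, update the model with it and go to the next iteration. Otherwise repeat with the second half of the curve if $\hat u\in\mathcal B$, and with the first half if $\hat u\notin\mathcal B$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{cost}
If the update rule has margin $\lambda$, line 6 terminates. If it also has size $S$, the run ends within $S^{\chi+2}$ iterations, and each iteration uses at most $4+\log_2(S^\chi/\lambda)$ values of $\Phi$.
\end{lemma}
\begin{proof}
In line 6, the initial point $u_0$ of the current curve is always explained and satisfies $\hat u_0\in\mathcal B$. The final point $u_1$ always satisfies $\hat u_1\notin\mathcal B$. Suppose that the curve has length at most $\lambda$. Then the graph of $\Phi$ over it is a connected subset of $Z\cap(\sigma\times\R)$. The bands over $\sigma$ are disjoint and relatively closed, so this graph lies in $\mathcal B$, a contradiction. Hence an unexplained midpoint is found before the length drops to $\lambda$. This proves termination and the bound on the number of values.

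An iteration that neither updates the model nor ends the run marks a new band. So each of the at most $S$ models is in use for at most $S^\chi+1$ iterations.
\end{proof}

\begin{lemma}\label{success}
Assume that Algorithm B satisfies \textbf{A.1} and that $2s\le\nu\varepsilon$. If $k\le k'$ are iterations of one run and $\|d^{k'}\|>\varepsilon$, then
\begin{equation}\label{chain}
\Phi(y^{k'})+s\|y^{k'}-x^k\|\le\Phi(x^k)-\tfrac12\nu\varepsilon^2 .
\end{equation}
Moreover, the run cannot fail if \eqref{holder} holds on $X$, the update rule is $\rho$-thin, and
\begin{equation}\label{cond}
10\tau<\nu\varepsilon^2,\qquad H(\sqrt N\rho)^\kappa\le\tau\le r/2,\qquad q^k\in Q(\hat c,r/2)\ \text{whenever }\|d^k\|>\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
For $k\le i\le k'$ we have $\|d^i\|>\varepsilon$, so \textbf{A.1} gives $\Phi(y^i)+s\|d^i\|\le\Phi(x^i)-\frac12\nu\varepsilon^2$. Also $\Phi(x^{i+1})+s\|x^{i+1}-y^i\|\le\Phi(y^i)$ by \eqref{armijo}. Summation and the triangle inequality give \eqref{chain}. This is the ordering used in Ekeland's principle \cite{Ek}.

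Now assume the further conditions. They imply $\sqrt N\rho\le\tau\le r/2$, so $Q(q^k,\rho)\subset X\times\R$. By thinness, line 2 does not fail. The point that it selects satisfies
\[
\|v-y^k\|\le\tau,\qquad \Phi(v)\le\Phi(y^k)+\tau\le z\le\Phi(y^k)+3\tau .
\]
If $\hat v$ lies in a band with roof $\xi$, then $\{v\}\times[\Phi(v),\xi(v)]\subset Z$, whereas $(v,z)\notin Z$. Therefore
\begin{equation}\label{roof}
\xi(v)<z\le\Phi(y^k)+3\tau .
\end{equation}

Suppose that line 3 fails at iteration $k'$, at a point $v'$ whose band was marked at iteration $k<k'$. Let $w$ be the trial point of iteration $k$. By line 5, $x^{k+1}$ minimizes $\Phi+s\|\cdot-y^k\|$ over $\{y^k,w\}$, and $\Phi(w)\le\xi(w)$. Using line 4, and then \eqref{roof} at iteration $k'$, we get
\begin{align*}
\Phi(x^{k+1})+s\|x^{k+1}-y^k\|&\le\xi(w)+s\|w-y^k\|\le\xi(v')+s\|v'-y^k\|+\tau\\
&\le\Phi(y^{k'})+s\|y^{k'}-y^k\|+5\tau .
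\end{align*}
Hence $\Phi(x^{k+1})\le\Phi(y^{k'})+s\|y^{k'}-x^{k+1}\|+5\tau$. Since $5\tau<\frac12\nu\varepsilon^2$, this contradicts \eqref{chain} for the iterations $k+1\le k'$.
\end{proof}

It remains to construct update rules that are both small and thin. The first one has two parameters, a degree $D$ and a precision $\omega\in(0,1)$. After receiving the points $p_1,\dots,p_m$, it sets
\begin{gather*}
G=\omega^2I+\sum_{i=1}^m\phi(p_i)\phi(p_i)^\top,\qquad K(p)=\big(\phi(p)^\top G^{-1}\phi(p)\big)^{1/2},\\
Y=\{p\in X\times\R:K(p)\le\omega^{-1/2}\},\qquad Z=\{p\in X\times\R:K(p)\le2\omega^{-1/2}\}.
\end{gather*}
We call it the \emph{Gram rule}. The set $Z$ is compact, because $K(u,z)\to\infty$ as $|z|\to\infty$, uniformly in $u$. The function $K^2$ is a regularized Christoffel-Darboux polynomial; such polynomials were used to approximate graphs in \cite{MPWHL}. The determinant argument below is familiar from linear bandits \cite{APS}.

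\begin{lemma}\label{gram}
Let \eqref{holder} hold on $X$. There is $C_1=C_1(N,H)$ such that, if $\omega\le C_1^{-D}$, the Gram rule has size $3M$ and margin $\omega^{2/\kappa}$. It is then also $\rho$-thin, provided that some polynomial $P$ of degree at most $D$ satisfies
\begin{equation}\label{witness}
\|P\|\le1,\qquad |P(\hat u)|\le\omega\ \text{ for all }u\in X,\qquad \max_{Q(p,\rho)}|P|>\omega^{1/3}\ \text{ for all }p\in Q(\hat c,r).
\end{equation}
\end{lemma}
\begin{proof}
There is $C_0=C_0(N,H)$ such that $\|\phi(\hat u)\|\le C_0^D$ and $\|\phi(\hat u)-\phi(\hat u')\|\le C_0^D\|u-u'\|^\kappa$ on $X$. Choose $C_1$ so that, for all $D\ge1$, the number $C_1^D$ exceeds $1+3MC_0^{2D}$, $C_0^D$ and $(12M)^3$.

An update at $p$ multiplies $\det G$ by $1+K(p)^2>1/\omega$. After $m$ updates,
\[
\omega^{2M-m}\le\det G\le(1+mC_0^{2D})^M .
\]
This is impossible for $m=3M$. The set $Z$ is described by $2N+1\le3M$ polynomials of degree at most $2D\le3M$. So the rule has size $3M$.

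Since $G\succeq\omega^2I$, we have $|K(\hat u)-K(\hat u')|\le\omega^{-1}C_0^D\|u-u'\|^\kappa$. This is at most $1\le\omega^{-1/2}$ when $\|u-u'\|\le\omega^{2/\kappa}$, which gives the margin.

Finally, let $P=\langle\mathbf a,\phi\rangle$ satisfy \eqref{witness}. Then $\mathbf a^\top G\mathbf a\le(1+m)\omega^2\le3M\omega^2$. For $p\in Z$, the Cauchy-Schwarz inequality yields
\[
|P(p)|\le K(p)(\mathbf a^\top G\mathbf a)^{1/2}\le(12M\omega)^{1/2}\le\omega^{1/3}.
\]
So $Z$ contains none of the cubes in \eqref{witness}.
\end{proof}

The first theorem concerns the worst case over a class of objectives. We say that $\Phi$ is \emph{normalized} if $\Phi(0)=0$, $\Phi$ is $1$-Lipschitz on $[-1,1]^N$, and $\Phi(x)\le0$ implies $\|x\|\le\frac12$. Every coercive, locally Lipschitz function can be normalized at a given starting point by translation and scaling.

\begin{theorem}[Worst-case complexity]\label{uniform}
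Assume that Algorithm B satisfies \textbf{A.1}, with $\nu\le1$, and \textbf{A.2}. Let $\Phi$ be normalized, $x^0=0$ and $0<\varepsilon<1$. In each case below, a single run finds a point $y$ with $\dist(0,\partial\Phi(y))\le\beta\varepsilon$.
\begin{enumerate}
\item[(i)] Suppose that a nonzero polynomial of degree at most $D$ vanishes on the graph of $\Phi$. Then the run makes at most $(3M)^{\chi+2}$ calls to Algorithm B and uses $O(D\log(2/(\nu\varepsilon)))$ values of $\Phi$ per call. The implied constant depends only on $N$, and the input of the run only on $N,D,\nu,\varepsilon$.
\item[(ii)] Suppose that $\Phi$ belongs to a definable family of normalized functions, and let $\gamma>0$. If $\varepsilon$ is below a threshold depending only on the family, $\nu$ and $\gamma$, then the run uses at most $\varepsilon^{-\gamma}$ calls and values. Its input depends only on $N,\gamma,\nu,\varepsilon$.
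\end{enumerate}
\end{theorem}
\begin{proof}
Take $c=0$, $r=1$, $s=\nu\varepsilon/2$, $\tau=\nu\varepsilon^2/11$ and $\rho=\tau/\sqrt N$. We have $\|y^k\|\le\frac12$ and $-\frac12\le\Phi(y^k)\le0$, so \eqref{cond} holds with $H=\kappa=1$. By Lemmas \ref{cost} and \ref{success} and \textbf{A.2}, it suffices to give a $\rho$-thin rule with suitable size and margin.

(i) Use the Gram rule with $\omega=(\rho/C)^{3D}$, where $C=2\max\{1,C_N,C_1(N,1)\}$. Scale the vanishing polynomial to norm $1$. It satisfies \eqref{witness} by the second inequality in \eqref{growth}. Now apply Lemma \ref{gram}.

(ii) We first cover the graph by a few sets $\{|P|\le\omega\}$, following the method of \cite{BP,PW}. Let $L$ be the largest integer with $L^N<M$. Then $L/D\to\infty$ as $D\to\infty$. Fix $D$ so large that
\[
b:=N(N+2)D/L<\min\Big\{\frac14,\ \frac{\gamma}{10(\chi+2)}\Big\},
\]
and put $\omega=\tau^{(N+2)D}$. Implied constants below depend on the family and on $D$.

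The graph over $X$ lies in $W=X\times[-N,N]$. Parametrize it by the maps $\psi$ of Proposition \ref{facts}(d), and divide $(0,1)^N$ into $O(t^{-N})$ cubes of side at most $t$. For one map and one cube, require all derivatives of $P\circ\psi$ of order less than $L$ to vanish at the center of the cube. These are at most $L^N<M$ homogeneous linear conditions on $P$, so they have a solution with $\|P\|=1$. By Taylor's formula, $|P\circ\psi|=O(t^L)$ on the cube. Taking $t$ to be a small multiple of $\omega^{1/L}$, we cover the graph by
\[
T=O(\omega^{-N/L})=O(\tau^{-b})
\]
sets $\{|P|\le\omega\}$ with $\|P\|=1$.

The rule does not know these polynomials, so it competes with them online. Choose finite nets $\mathcal E$ of $W$ and $\mathcal P$ of the sphere $\{\|P\|=1\}$. Make them so fine that replacing either $p\in W$ or a polynomial $P$ of norm $1$ by a nearest net element changes $P(p)$ by at most $\omega$. Both nets can be taken with $O(\omega^{-M})$ elements. Associate with $P\in\mathcal P$ the subset $\{e\in\mathcal E:|P(e)|\le3\omega\}$. The rule maintains a collection $\mathcal C\subset\mathcal P$, initially empty, and the model
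\[
Y=\bigcup_{P\in\mathcal C}\{p\in W:|P(p)|\le4\omega\},\qquad Z=\bigcup_{P\in\mathcal C}\{p\in W:|P(p)|\le5\omega\}.
\]
On receiving $\hat u\notin Y$, it passes a nearest $e\in\mathcal E$ to the rule of Proposition \ref{facts}(e). The element $e$ is not yet covered, so $\mathcal C$ grows. All elements passed in this way are covered by the $T$ subsets associated with the net elements nearest to the polynomials found above. Hence $|\mathcal C|=O(T\log^2(1/\omega))$ at all times.

For small $\varepsilon$, the rule therefore has size at most $\tau^{-2b}$, and its margin is a constant multiple of $\omega$. By Proposition \ref{poly}, the volume of $Z$ is $O(\tau^{N+2-2b})$. This is less than $(2\rho)^{N+1}$, so the rule is $\rho$-thin. By Lemma \ref{cost}, the total cost is $O(\tau^{-2b(\chi+2)}\log(1/\tau))$, which is at most $\varepsilon^{-\gamma}$ for small $\varepsilon$.
\end{proof}

We turn to the convergence of the whole sequence. Algorithm 2 chains runs together and finds suitable parameters by trial.

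\begin{algorithm}[ht]
\caption{Algorithm B with adaptive curve search}
\textbf{Initialization:} $x^0$, $\delta=\frac12$, $n=1$.

Repeat the following.
\begin{enumerate}
\item Perform a run from the current iterate, with a fresh Gram rule and the parameters
\begin{equation}\label{par}
r=\delta^{1/n},\quad \varepsilon=\tfrac12\delta r,\quad s=\varepsilon/n,\quad \tau=\delta^5,\quad \rho=\delta^n,\quad D=n^{4N},\quad \omega=\delta^{n^2}e^{-n^3D}.
\end{equation}
\item After a failure, increase $n$ by $1$. After a success, replace $\delta$ by $\varepsilon$ and reset $n$ to $1$.
\end{enumerate}
\end{algorithm}

Each model of the Gram rule has a positive margin, because $K(\hat u)$ is uniformly continuous on $X$. So every iteration terminates, and the sequence is well defined.

\begin{lemma}\label{thin}
Let $\Phi$ be continuous and subanalytic, and let the center $c$ range over a bounded set. For all sufficiently small $\delta$, the condition $\omega\le C_1^{-D}$ of Lemma \ref{gram} holds for the parameters \eqref{par} with every $n$. Moreover, in each of the following cases, the Gram rule is $\rho$-thin for all sufficiently small $\delta$:
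\begin{enumerate}
\item[(i)] $n=\lceil\log(1/\delta)\rceil$;
\item[(ii)] $\Phi$ is semianalytic and $n$ is a sufficiently large fixed integer.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be a compact cube containing all the cubes $X$, and let $\Gamma$ be the graph of $\Phi$ over $\Omega$. Fix $H$ and $\kappa$ as in \eqref{holder} on $\Omega$. The first claim holds because $(C_1e^{-n^3})^D$ is bounded in $n$. It remains to find a polynomial satisfying \eqref{witness}. All constants below are independent of $c$.

(i) Apply Proposition \ref{facts}(c) to the graph of $\Phi$, and cover the compact preimage of $\Gamma$ by small coordinate balls. This gives bounded holomorphic maps $\psi_1,\dots,\psi_m$ from the unit ball of $\mathbb C^N$ to $\mathbb C^{N+1}$, real at real points, such that the images of the real ball of radius $\frac12$ cover $\Gamma$. Let $L$ be the largest integer with $mL^N<M$. For large $n$,
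\[
L\ge c_1D^{1+1/N}=c_1n^4D
\]
with a constant $c_1>0$. Counting linear conditions as before, we find $P$ with $\|P\|=1$ such that every $P\circ\psi_j$ vanishes to order at least $L$ at $0$. These functions are bounded by $C^D$ on the unit ball. The Schwarz lemma and $\delta\ge e^{-n}$ give, for large $n$,
\[
\max_\Gamma|P|\le C^D2^{-L}\le e^{-2n^3D}\le\omega .
\]
On the other hand, \eqref{growth} gives, for large $n$ and $p\in Q(\hat c,r)$,
\[
\max_{Q(p,\rho)}|P|\ge(e^{-n^2}/C_N)^D>e^{-n^3D/3}\ge\omega^{1/3}.
\]

(ii) The graph is semianalytic and has empty interior. So near each of its points it lies in the zero set of an analytic function that is not identically zero, and some derivative of this function is nonzero at the point. By compactness, $\Gamma$ is covered by finitely many open cubes $V$ with the following property. There is a function $g$, analytic near the closed concentric cube of twice the size, that vanishes on the graph there, and some derivative $\partial^\alpha g$ is bounded away from zero on $V$. Let $\mu$ be the largest order $|\alpha|$ that occurs. Fix $n>\max\{1/\kappa,3\mu\}$. Implied constants may now depend on $n$, and $\omega$ is a constant multiple of $\delta^{n^2}$.

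Choose $V$ containing $\hat c$. Let $P$ be the Taylor polynomial of degree $D$ of $g$ at $\hat c$, divided by a constant large enough that $\|P\|\le1$. For $u\in X$ we have $\|\hat u-\hat c\|=O(r^\kappa)$. For small $\delta$ it follows that $g(\hat u)=0$, and hence
\[
|P(\hat u)|=O(r^{\kappa D})=O(\delta^{\kappa n^3})=o(\omega).
\]
Since $r\to0$, the derivative $\partial^\alpha P$ is bounded away from zero on $Q(\hat c,r)$ for small $\delta$. By the first inequality in \eqref{growth}, $\max_{Q(p,\rho)}|P|$ is at least a constant multiple of $\rho^\mu=\delta^{\mu n}$. For small $\delta$ this exceeds $\delta^{n^2/3}\ge\omega^{1/3}$.
\end{proof}

The KL inequality enters only through the next lemma.

\begin{lemma}\label{gap}
Let $J$ be proper, lower semicontinuous and subanalytic. Let $\{y^k\}$ be bounded, with $J(y^k)\ge J^*$ and $J(y^k)\to J^*$, and suppose that $J=J^*$ at every accumulation point. If $d^k\to0$ and $\dist(0,\partial J(y^k))\le\beta\|d^k\|$, then there is $a\in(0,1]$ such that $J(y^k)-J^*\le\|d^k\|^{1+a}$ for all large $k$.
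\end{lemma}
\begin{proof}
Cover the compact set of accumulation points by finitely many neighborhoods from Proposition \ref{facts}(a), and let $\theta$ be the largest of their exponents. Then $(J(y^k)-J^*)^\theta\le C\beta\|d^k\|$ for large $k$. Any $a\in(0,1]$ with $1+a<1/\theta$ will do.
\end{proof}

\begin{theorem}[Global convergence and rate]\label{main}
Assume that Algorithm B satisfies \textbf{A.1} and \textbf{A.2}, and that $\Phi$ is continuous and subanalytic. Suppose that the sequence $\{x^k\}$ of Algorithm 2 is bounded, as it is when $\Phi$ is coercive. Let $E_k\ge k$ be the number of values of $\Phi$ used in the first $k$ iterations. Then the sequence has finite length and converges to a critical point $x^*$. Moreover:
\begin{enumerate}
\item[(i)] There is $\gamma>0$, depending only on $N$, such that $\|x^k-x^*\|\le\exp(-E_k^{\gamma})$ for all large $k$.
\item[(ii)] If $\Phi$ is semianalytic, there is $c_2>0$ such that, for all large $k$,
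\[
\|x^k-x^*\|\le\exp(-e^{c_2k})\qquad\text{and}\qquad\|x^k-x^*\|\le\exp(-c_2E_k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\Phi(x^{k+1})\le\Phi(y^k)\le\Phi(x^k)-\nu\|d^k\|^2$. So the values decrease to a finite limit $\Phi^*$, and $d^k\to0$. By Lemma \ref{gap}, for some $a\in(0,1]$,
\begin{equation}\label{eb}
\Phi(y^k)-\Phi^*\le\|d^k\|^{1+a}\qquad\text{for all large }k .
\end{equation}
Call the runs that share a value of $\delta$ a \emph{stage}, and put $\Lambda=\log(1/\delta)$. Throughout a stage $\varepsilon\ge\delta^2/2$. Since $d^k\to0$, every stage ends, and the next value of $\delta$ is at most $\delta/2$. In what follows we discard finitely many stages whenever $\delta$ has to be small.

A stage begins at a point $y^k$ with $\|d^k\|\le\delta$. By \eqref{eb}, all its iterates satisfy
\begin{equation}\label{stagegap}
0\le\Phi(y^k)-\Phi^*\le\Phi(x^k)-\Phi^*\le\delta^{1+a}.
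\end{equation}

\emph{The cost of a stage.} In case (i), put $\bar n=\lceil\Lambda\rceil$. In case (ii), let $\bar n$ be a large constant to which Lemma \ref{thin}(ii) applies. In both cases we may assume that
\[
\max\{2/\nu,\ 6/\kappa,\ 4/a\}\le\bar n\le\lceil\Lambda\rceil ,
\]
where $\kappa$ is as in the proof of Lemma \ref{thin}. We claim that the run with $n=\bar n$, if it is reached, succeeds. Its rule is $\rho$-thin by Lemma \ref{thin}, and $2s\le\nu\varepsilon$. The first two conditions in \eqref{cond} hold for small $\delta$, because $\varepsilon\ge\delta^2/2$, $\rho^\kappa\le\delta^6$ and $r\ge\delta$. If $\|d^k\|>\varepsilon$, then \eqref{chain} and \eqref{stagegap} give, for small $\delta$,
\[
\|y^k-c\|\le\frac{\delta^{1+a}}{s}=2\bar n\,\delta^{a-2/\bar n}\,r\le\frac r2,\qquad
|\Phi(y^k)+2\tau-\Phi(c)|\le\delta^{1+a}+2\delta^5\le\frac r2 .
\]
This is the third condition, and the claim follows from Lemmas \ref{cost} and \ref{success}.

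Thus the stage consists of runs with $n\le\bar n$. By Lemmas \ref{cost}, \ref{gram} and \ref{thin}, there is $\chi'$, depending only on $N$, such that the stage has
\begin{equation}\label{stagecost}
T\le(2\bar n)^{\chi'}\ \text{iterations}\qquad\text{and}\qquad O\big((2\bar n)^{\chi'}\Lambda\big)\ \text{values of }\Phi .
\end{equation}

\emph{The length of a stage.} By \textbf{A.1} and \eqref{stagegap}, every step of Algorithm B in the stage has $\|d^k\|\le\delta^{1/2}$. Consider an accepted trial point $w$. If $n\ge4/a$, then \eqref{armijo} gives
\[
\|w-y^k\|\le\delta^{1+a}/s\le2\bar n\,\delta^{3a/4}.
\]
If $n<4/a$, then $r\le\delta^{a/4}$. The point $w$ lies in $X$, and $y^k$ is reached from a point of $X$ by at most $T$ steps of Algorithm B. Hence $\|w-y^k\|\le2\sqrt N\delta^{a/4}+T\delta^{1/2}$.

Both $T$ and $\bar n$ are bounded by powers of $\Lambda$. So the stage has total length at most $\delta^{a/5}$ for small $\delta$. Since $\delta$ is at least halved between stages, the sequence has finite length and a limit $x^*$. As $y^k\to x^*$, condition \textbf{A.2} and the continuity of $\Phi$ show that $x^*$ is critical. If $\Lambda_j$ denotes the value of $\Lambda$ in stage $j$, then, for large $j$,
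\begin{equation}\label{tail}
\|x^k-x^*\|\le e^{-a\Lambda_j/6}\qquad\text{for all iterations $k$ of stage }j .
\end{equation}

\emph{The rates.} Let $k$ belong to stage $j$. Since $\Lambda_{j+1}\ge\Lambda_j+\log2$, we have $j=O(\Lambda_j)$. In case (i), \eqref{stagecost} gives $E_k=O(\Lambda_j^{\chi'+2})$, and \eqref{tail} proves the assertion with $\gamma=1/(\chi'+3)$.

In case (ii), $\bar n$ is constant. Hence $k=O(j)$, and $\Lambda_{j+1}\ge(1+1/\bar n)\Lambda_j$ for large $j$. So $\Lambda_j$ grows at least exponentially in $k$. Also $E_k=O(\sum_{i\le j}\Lambda_i)=O(\Lambda_j)$. Both bounds now follow from \eqref{tail}.
\end{proof}

\begin{remark}\label{rem}
The KL exponent affects only the constants in Theorem \ref{main} and the index from which the bounds hold. Condition \textbf{A.2} was used only to obtain \eqref{eb} and to show that the limit is critical. Thus \textbf{A.1} and \eqref{eb} suffice for convergence at the stated rates.
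\end{remark}

\section{Application}
The example in \cite{SCJ} is iterative hard thresholding for $\frac12\|b-Ax\|^2+\lambda\|x\|_0$. We consider the more general problem
\begin{equation}\label{comp}
\min_{x\in\R^N}\Psi(x):=f(x)+g(x).
\end{equation}
Here $f$ is real analytic with an $L_f$-Lipschitz gradient, and $g$ is proper, lower semicontinuous, semialgebraic and bounded below. For instance, $g$ may be a positive multiple of $\|\cdot\|_0$ or of the rank, or the indicator function of a nonempty closed semialgebraic set.

A trial point near a low-rank matrix need not have low rank, so a search cannot rely on the values of $\Psi$. We use instead the forward-backward envelope \cite{TSP}. For $h>L_f$, put
\begin{equation}\label{fbe}
\Phi(x)=\min_y\Big\{f(x)+\langle\nabla f(x),y-x\rangle+\frac h2\|y-x\|^2+g(y)\Big\},
\end{equation}
and let Algorithm B return any minimizer $y$. This is the forward-backward step. A value of $\Phi$ costs one such step and one value each of $f$ and $g$.

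\begin{lemma}\label{env}
The function $\Phi$ in \eqref{fbe} is continuous and semianalytic. If $y$ is a minimizer in \eqref{fbe}, then
\begin{equation}\label{sandwich}
\Phi(y)\le\Psi(y)\le\Phi(x)-\frac{h-L_f}{2}\|y-x\|^2,\qquad \dist(0,\partial\Psi(y))\le2h\|y-x\| .
\end{equation}
\end{lemma}
\begin{proof}
The Moreau envelope $e(u)=\min_y\{g(y)+\frac h2\|y-u\|^2\}$ is finite and continuous \cite[Theorem 1.25]{RW}. It is semialgebraic by quantifier elimination. We have
\[
\Phi(x)=f(x)-\frac1{2h}\|\nabla f(x)\|^2+e\Big(x-\frac1h\nabla f(x)\Big).
\]
So the graph of $\Phi$ is the preimage of the graph of $e$ under an analytic map, and it is semianalytic. Taking $y=x$ in \eqref{fbe} shows that $\Phi\le\Psi$. The second inequality in \eqref{sandwich} is the descent lemma for $f$. The last one holds because optimality of $y$ gives $\nabla f(y)-\nabla f(x)-h(y-x)\in\partial\Psi(y)$.
\end{proof}

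\begin{corollary}
Apply Algorithm 2 to \eqref{fbe}, and suppose that the iterates are bounded, as they are when $\Psi$ is coercive. Then $x^k$ and $y^k$ converge to a critical point $x^*$ of $\Psi$. They stay within distance $\varepsilon$ of $x^*$ after $O(\log\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ gradient and proximal evaluations, including those made by the search.
\end{corollary}
\begin{proof}
By \eqref{sandwich}, \textbf{A.1} holds for $\Phi$. Hence $\Phi(x^k)$ decreases to a limit $\Phi^*$, $d^k\to0$, and $\Phi^*\le\Psi(y^k)\le\Phi(x^k)$. At any accumulation point $\bar x$, lower semicontinuity gives
\[
\Psi(\bar x)\le\Phi^*=\Phi(\bar x)\le\Psi(\bar x).
\]
The function $\Psi$ is semianalytic, so Lemma \ref{gap} applies to $J=\Psi$. Since $\Phi\le\Psi$, it yields \eqref{eb}. By Remark \ref{rem}, $x^k$ converges to a point $x^*$ at the rates of Theorem \ref{main}(ii). The same holds for $y^k$, because $\|d^k\|\le\delta^{1/2}$ in every late stage. By \eqref{tail}, it suffices to complete the stages with $\Lambda_j=O(\log(1/\varepsilon))$, which gives the two counts. Finally $\Psi(y^k)\to\Psi(x^*)$, so $x^*$ is critical by \eqref{sandwich}.
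\end{proof}

\section{Conclusion}
In fixed dimension, the sublinear rates of the KL theory can be removed from every algorithm satisfying \textbf{A.1} and \textbf{A.2}, at the price of additional function values. A line search along the step does not achieve this in general. A safeguarded curve search gives linear convergence in the number of values for continuous semianalytic objectives and for the composite problem \eqref{comp}. It gives polylogarithmic complexity for continuous subanalytic objectives, and subpolynomial worst-case complexity over definable Lipschitz families. We do not know whether linear convergence is attainable for all subanalytic objectives, or whether the search can be made efficient in high dimension.

\end{document}
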